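# Solving Empirical Bayes with One Attention Head and Two Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teh, Jabbour and Polyanskiy showed that a transformer with $O(\epsilon^{-1})$ parameters attains regret $\epsilon$ in the Poisson empirical Bayes problem, uniformly over priors on a given bounded interval, at all sequence lengths beyond $O(\epsilon^{-1}\log^2\epsilon^{-1})$. We give a short, self-contained proof of this result and of the approximation theorem for Robbins' estimator behind it. The softmax itself performs the division in Robbins' formula, so the decoder only clips. The regret bound then follows from two variance computations and a completed square. The same proof lowers the parameter count to $O((\log\epsilon^{-1}/\log\log\epsilon^{-1})^2)$ and gives the optimal order of the sequence length.

## 1 Introduction

Empirical Bayes (EB) is a convenient setting in which to ask what transformers can compute. The data are exchangeable, the ideal estimator has a closed form, and the best possible error rate is known. Teh, Jabbour and Polyanskiy [TJP25] found that small pre-trained transformers do very well on it, and supported this with an existence theorem. This paper simplifies the proof of that theorem.

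*Poisson-EB task.* Fix $M>0$, which is called $\theta_{\max}$ in [TJP25]. The pairs $(\theta_i,X_i)$, $1\le i\le n$, are i.i.d., with $\theta_i\sim\pi$ for an unknown $\pi\in\mathcal P([0,M])$ and $X_i\mid\theta_i\sim\mathrm{Poi}(\theta_i)$. Only the $X_i$ are observed. Their mass function is $f_\pi(x)=\mathbb E_\pi[e^{-\theta}\theta^x/x!]$. Whenever $f_\pi(x)>0$, Bayes' rule gives

$$
\hat\theta_\pi(x)\triangleq\mathbb E[\theta_i\mid X_i=x]=(x+1)\frac{f_\pi(x+1)}{f_\pi(x)}\in[0,M].\tag{1}
$$

The regret of an estimator $\hat\theta=(\hat\theta_1,\dots,\hat\theta_n)$ is its excess mean-squared error over this rule. Since $\hat\theta_\pi(X_i)=\mathbb E[\theta_i\mid X_1,\dots,X_n]$, orthogonality gives

$$
\mathsf{Regret}(\hat\theta)=\frac1n\sum_{i=1}^n\mathbb E\big[(\hat\theta_i-\hat\theta_\pi(X_i))^2\big].\tag{2}
$$

All our estimators are permutation equivariant, so the $n$ summands are equal.

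*The existing proof.* The main theoretical result of [TJP25] is their Corollary 4.3. For every $\epsilon>0$, it provides one transformer with $O_M(\epsilon^{-1})$ parameters whose regret is at most $\epsilon$ for all $\pi\in\mathcal P([0,M])$ and all $n\ge n_\epsilon$, where $n_\epsilon=O_M(\epsilon^{-1}\log^2\epsilon^{-1})$. The proof has three steps, of which the first two make up their Theorem 4.1:

- Attention, in the limit of large scores, encodes $z=1/(1+r)$, where $r$ is Robbins' estimate.
- A decoder extracts $z$ and approximately inverts it, using an approximation theorem of Mhaskar [Mha96].
- The regret of Robbins' estimator is imported from [PW21].

*A shorter route.* Our contributions are the following.

1. In Theorem 4.1, attention produces $r$ itself, up to an explicit error. Nothing has to be inverted, and two hidden neurons replace $O((1+M)^2\epsilon^{-1})$.
2. In Lemma 4.2, we prove the required regret bound in a few lines, using only second moments.
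3. In Corollary 4.3, we combine the two to recover the main result, with better bounds on both size and length. All weights are finite and independent of $n$.

No result from the literature is used in these proofs.

## 2 Related work

**Transformers for empirical Bayes.** The closest work is [TJP25]. We keep its target estimator, its one-hot embedding, and its idea that a token $x$ should attend to the tokens $x$ and $x+1$, with $\log(x+1)$ placed in the score. We change the relative size of these two weights, the values and the decoder. Cannella, Teh, Han and Polyanskiy [CTHP26] explain the success of pre-training through posterior contraction. They assume that the network approximates a hierarchical Bayes rule, so their result is complementary to an explicit construction.

**Regret of Robbins' estimator.** The estimator is due to Robbins [Rob56]. The rate $n^{-1}(\log n/\log\log n)^2$ goes back to [BGR13] for a Poisson sample size. It is proved for fixed $n$, with a matching lower bound, in [PW21]. Other routes to this rate use Hellinger bounds for minimum-distance estimators [JPW22] or offset Rademacher complexity [JPTW23].

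Recently, Brick, Han, Martínez León and Shen [BHMS26] treated the clipped Robbins estimator within a general theory based on localization and Talagrand's inequality. Their argument centers an empirical process by means of (1) and compares empirical with population norms. Lemma 4.2 has elementary counterparts of both steps, applied at one value of $x$ at a time. Its rate is known, and we offer only a short proof. That proof relies on clipping, whereas [PW21] also handles the unclipped estimator.

**Arithmetic with attention.** Producing a reciprocal count by attention and inverting it with a feedforward network appears in [WGY21, Y+24]. Our use of a small attention weight followed by a large output weight is akin to the linearization of softmax in [G+23]. Remark 4.5 applies the known fact that a single token has vanishing influence under softmax attention [Hah20, VPBP24].

## 3 Preliminaries

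### 3.1 Baseline description

Let $N(x)=\#\{j:X_j=x\}$ and fix an integer $d\ge1$. At an observed value $x$, the clipped Robbins estimator, written $\hat\theta_{\mathsf{Rob},d,M}$ in [TJP25], is

$$
R(x)=\begin{cases}\min\{(x+1)N(x+1)/N(x),\,M\},&x<d,\\ M,&x\ge d.\end{cases}
$$

Throughout, $c\triangleq1+2M$.

### 3.2 Transformer architecture

We use the components of the construction in [TJP25]. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, written as rows. Token $i$ is embedded as $Y_i=e_{X_i}$ if $X_i\le d$, and as $Y_i=0$ otherwise. One softmax head [V+17] with a skip connection computes

$$
H_i=Y_i+\sum_{j}a_{ij}Y_jW_V,\qquad a_{ij}=\frac{w_{ij}}{\sum_l w_{il}},\qquad w_{ij}=\exp\left(\frac{Y_iW_QW_K^TY_j^T}{\sqrt{d+1}}\right).
$$

A two-layer ReLU network then maps $H_i$ to the output $\Gamma_i$. There is no positional encoding, masking or layer normalization. Note that the projection onto $[0,M]$ takes two neurons:

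$$
\mathrm{clip}(u)=\mathsf{ReLU}(u)-\mathsf{ReLU}(u-M).
$$

## 4 Understanding transformers

### 4.1 Expressibility of transformers

We begin with a deterministic statement, in which a scale parameter $L$ controls the accuracy.

**Theorem 4.1.** *For every integer $d\ge1$, every $M>0$ and every $L\ge1$, there is a transformer $\Gamma$ with one head, embedding dimension $d+1$, two hidden neurons and outputs in $[0,M]$ that has the following property. On every input of every length $n$, we have $\Gamma_i=R(X_i)$ if $X_i\ge d$, and*

$$
N(X_i)\,|\Gamma_i-R(X_i)|\le\frac{c\,d\,n}{L}\qquad\text{if }X_i<d.\tag{3}
$$

*In particular, if $L\ge cdn_0/\epsilon$, then $\Gamma$ computes $R$ to precision $\epsilon$ on all inputs of length at most $n_0$.*

The last sentence follows from $N(X_i)\ge1$. It gives [TJP25, Theorem 4.1], with a network whose size depends on neither $\epsilon$ nor $n_0$. Section 4.2 discusses the role of the length. The only statistical ingredient we need is the following.

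**Lemma 4.2.** *For all $n,d\ge1$ and all $\pi\in\mathcal P([0,M])$,*

$$
\mathsf{Regret}(R)\le\frac{2Mc\,d^2}{n}+\frac{M^{d+2}}{d!}.
$$

The complete proofs are in Appendix A. The ideas are as follows.

For the theorem, a token $x$ gives relative weight $1$ to each copy of $x$, weight $(x+1)/L$ to each copy of $x+1$, and weight $L^{-2}$ to everything else. The weighted average of the tokens then exceeds $x$ by about $L^{-1}(x+1)N(x+1)/N(x)$. The skip connection removes $x$, and the decoder multiplies by $L$ and clips.

For the lemma, the error at $x$ is at most $M$. After multiplication by $N(x)$, it is also at most the absolute value of a centered i.i.d. sum. One quadratic inequality combines these two bounds, so we never take the expectation of a ratio.

Together they give the main result.

**Corollary 4.3.** *The transformer of Theorem 4.1 satisfies, for every $n\ge1$,*

$$
\sup_{\pi\in\mathcal P([0,M])}\mathsf{Regret}(\Gamma)\le2Mc\,d^2\left(\frac1n+\frac1L\right)+\frac{M^{d+2}}{d!}.\tag{4}
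$$

*Consequently, for every $\epsilon>0$ there are an integer $n_\epsilon$ and a single transformer with $p_\epsilon$ parameters whose regret is at most $\epsilon$ for all $n\ge n_\epsilon$ and all $\pi\in\mathcal P([0,M])$. As $\epsilon\to0$,*

$$
p_\epsilon=O_M\left(\Big(\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}\Big)^2\right),\qquad n_\epsilon=O_M\left(\frac1\epsilon\Big(\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}\Big)^2\right).
$$

This contains [TJP25, Corollary 4.3]. The order of $n_\epsilon$ cannot be improved: by [PW21, Theorem 2], every estimator has worst-case regret $\Omega_M(n^{-1}(\log n/\log\log n)^2)$ over $\mathcal P([0,M])$.

### 4.2 How does the sequence length enter?

The statement of [TJP25, Theorem 4.1] does not quantify over $n$. Its proof takes a given sample size and a large score $D$, and then treats the unwanted softmax weights as zero. The next two remarks show that our formulation loses nothing. Neither is needed for Corollary 4.3.

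**Remark 4.4.** If the unwanted weights may be set to zero, as in the limit $D\to\infty$, then our construction has error at most $M^2/L$ on all inputs of all lengths.

**Remark 4.5.** With finite weights, the bound on the length in the last sentence of Theorem 4.1 is necessary. Every fixed transformer made of softmax attention, skip connections and continuous token-wise maps, without positional encoding or masking, satisfies $\sup|\Gamma_1-R(X_1)|\ge\frac12\min\{1,M\}$. Here the supremum is over inputs of all lengths.

This explains the factor $N(X_i)$ in (3). The network can be inaccurate only on rare values, and these contribute little to the regret.

## 5 Conclusion, limitation and future work

One attention head and two neurons suffice for vanishing regret in Poisson-EB, and second moments suffice to prove it.

**Limitation.** Like the original result, ours concerns expressibility and says nothing about training. In Corollary 4.3, the attention scores are logarithmic in $1/\epsilon$, but the decoder weights are of order $1/\epsilon$ up to logarithmic factors. The tradeoff between the number of weights and their size is left for future work. We do not treat the separate, qualitative approximation of the nonparametric maximum likelihood estimator in [TJP25, Theorem 4.2], which the main result does not require.

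## References

- [BGR13] L. Brown, E. Greenshtein, Y. Ritov. The Poisson compound decision problem revisited. *JASA*, 2013.
- [BHMS26] X. Brick, Y. Han, U. Martínez León, Y. Shen. Poisson empirical Bayes via Stein's unbiased risk estimation. arXiv:2612.48985.
- [CTHP26] N. Cannella, A. Teh, Y. Han, Y. Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. *COLT*, 2026.
- [G+23] A. Giannou et al. Looped transformers as programmable computers. *ICML*, 2023.
- [Hah20] M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
- [JPTW23] S. Jana, Y. Polyanskiy, A. Teh, Y. Wu. Empirical Bayes via ERM and Rademacher complexities: the Poisson model. *COLT*, 2023.
- [JPW22] S. Jana, Y. Polyanskiy, Y. Wu. Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.
- [Mha96] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 1996.
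- [PW21] Y. Polyanskiy, Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
- [Rob56] H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.
- [TJP25] A. Teh, M. Jabbour, Y. Polyanskiy. Solving empirical Bayes via transformers. arXiv:2502.09844.
- [V+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- [VPBP24] P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.
- [WGY21] G. Weiss, Y. Goldberg, E. Yahav. Thinking like transformers. *ICML*, 2021.
- [Y+24] G. Yehudai et al. When can transformers count to n? arXiv:2407.15160.

## Appendix A. Technical Proofs

### A.1 Approximation of the Robbins estimator

*Proof of Theorem 4.1.* **Encoding step.** Take $W_K=I$. For $0\le x<d$ and $0\le k\le d$, set

$$
(W_Q)_{x,x}=\sqrt{d+1}\,\log(L^2),\qquad (W_Q)_{x,x+1}=\sqrt{d+1}\,\log\big((x+1)L\big),\qquad (W_V)_{k,d}=-\frac kd,
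$$

and let all other entries of $W_Q$ and $W_V$ be zero. If $X_i=x<d$, then

$$
\frac{w_{ij}}{L^2}=\begin{cases}1,&X_j=x,\\ (x+1)/L,&X_j=x+1,\\ 1/L^2,&\text{otherwise.}\end{cases}\tag{5}
$$

Write $v_j=X_j\mathbf 1_{\{X_j\le d\}}\in[0,d]$. For every $i$ we have $H_i=Y_i-\frac1d\big(\sum_ja_{ij}v_j\big)e_d$.

**Decoding step.** The following two quantities are affine functions of $H_i$:

$$
U_i\triangleq-L\sum_{k=0}^dkH_{ik}=L\sum_ja_{ij}(v_j-v_i),\qquad T_i\triangleq1-\sum_{k=0}^{d-1}H_{ik}=\mathbf 1_{\{X_i\ge d\}}.
$$

Hence $\Gamma_i\triangleq\mathrm{clip}\big(U_i+(M+Ld)T_i\big)$ is computed with two hidden neurons. If $X_i\ge d$, then $U_i\ge-Ld$ gives $\Gamma_i=M=R(X_i)$.

**Error bound.** Let $X_i=x<d$ and $J=\{j:X_j\notin\{x,x+1\}\}$. By (5), $\Gamma_i=\mathrm{clip}(A/B)$, where

$$
A=(x+1)N(x+1)+\frac1L\sum_{j\in J}(v_j-x),\qquad B=N(x)+\frac{(x+1)N(x+1)}{L}+\frac{|J|}{L^2}.\tag{6}
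$$

In each of $A$ and $B$, a token contributes at most $d/L$ in absolute value to the terms after the first. So, with $\rho=dn/L$,

$$
|A-(x+1)N(x+1)|\le\rho,\qquad 0\le B-N(x)\le\rho.
$$

It follows that

$$
B\,\Gamma_i=\min\{\mathsf{ReLU}(A),\,MB\}\qquad\text{and}\qquad N(x)R(x)=\min\{(x+1)N(x+1),\,MN(x)\}
$$

differ by at most $\rho+M\rho$. Replacing $B\,\Gamma_i$ by $N(x)\Gamma_i$ costs at most another $M\rho$. Thus $N(x)|\Gamma_i-R(x)|\le c\rho$, which is (3). ∎

### A.2 Regret bounds

*Proof of Lemma 4.2.* Fix $x<d$ with $f_\pi(x)>0$. Write $t=\hat\theta_\pi(x)$, $N=N(x)$ and $\mu=\mathbb E[N]=nf_\pi(x)$. Let $\Delta=R(x)-t$ if $N>0$, and $\Delta=0$ otherwise. The tokens equal to $x$ contribute $\frac1n\mathbb E[N\Delta^2]$ to (2).

Consider

$$
S=(x+1)N(x+1)-tN=\sum_{j=1}^n\Big((x+1)\mathbf 1_{\{X_j=x+1\}}-t\,\mathbf 1_{\{X_j=x\}}\Big).
$$

The summands are i.i.d., and they have mean zero by (1). Therefore

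$$
\mathbb E[S^2]=n\big((x+1)^2f_\pi(x+1)+t^2f_\pi(x)\big)=\mu\,t\,(x+1+t)\le\mu M(d+M).
$$

Also $\mathbb E[(N-\mu)^2]\le\mu$, since $N$ is binomial.

Because $t\in[0,M]$, clipping cannot increase the distance to $t$. Hence $N|\Delta|\le|S|$ and $|\Delta|\le M$. The inequality $(3N-\mu)^2\ge0$ rearranges to $\mu N\le2N^2+\frac14(N-\mu)^2$. Multiplying by $\Delta^2$ gives

$$
\mu\,N\Delta^2\le2S^2+\frac{M^2}{4}(N-\mu)^2.
$$

Take expectations and divide by $\mu$:

$$
\mathbb E[N\Delta^2]\le2M(d+M)+\frac{M^2}{4}\le2Mc\,d.
$$

There are at most $d$ such values of $x$, and values with $f_\pi(x)=0$ almost surely do not occur. So the tokens below $d$ contribute at most $2Mc\,d^2/n$ to (2). The remaining tokens contribute at most

$$
M^2\,\mathbb P[X_1\ge d]\le M^2\,\mathbb E\binom{X_1}{d}=\frac{M^2\,\mathbb E[\theta_1^d]}{d!}\le\frac{M^{d+2}}{d!}.
$$

Adding the two contributions proves the lemma. ∎

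*Proof of Corollary 4.3.* Summing (3) over the distinct observed values $x<d$ gives, on every input,

$$
\frac1n\sum_{i=1}^n|\Gamma_i-R(X_i)|\le\frac{c\,d^2}{L}.
$$

For $a,b,t\in[0,M]$ we have $(a-t)^2\le(b-t)^2+2M|a-b|$. By (2), it follows that $\mathsf{Regret}(\Gamma)\le\mathsf{Regret}(R)+2Mc\,d^2/L$. Lemma 4.2 now gives (4).

Given $\epsilon$, let $d$ be the least positive integer with $M^{d+2}/d!\le\epsilon/2$, and put

$$
L=n_\epsilon=\lceil8Mc\,d^2/\epsilon\rceil.
$$

Then the right side of (4) is at most $\epsilon$ for all $n\ge n_\epsilon$. For $k\ge(eM)^2$ we have $M^k/k!\le(eM/k)^k\le k^{-k/2}$, so $d=O_M(\log\epsilon^{-1}/\log\log\epsilon^{-1})$. The embedding, the three attention matrices and the decoder have $O(d^2)$ entries in total, zeros included. This proves the bounds on $p_\epsilon$ and $n_\epsilon$. ∎

### A.3 Dependence on the sequence length

*Proof of Remark 4.4.* Add $D$ to the entries $(W_Q)_{x,x}$ and $(W_Q)_{x,x+1}$ for $x<d$, and let $D\to\infty$. The output for $X_i\ge d$ is still $M$. For $X_i=x<d$, the terms involving $J$ disappear from (6). Thus $\Gamma_i=\mathrm{clip}(g(r))$, where $r=(x+1)N(x+1)/N(x)$ and $g(u)=u/(1+u/L)$.

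On $[0,\infty)$, the function $g$ is increasing and satisfies $u-u^2/L\le g(u)\le u$. Since $R(x)=\min\{r,M\}$, we obtain

$$
R(x)-M^2/L\le g(R(x))\le\Gamma_i\le R(x),
$$

as claimed. ∎

*Proof of Remark 4.5.* On the length-$n$ inputs $(0,2,2,\dots,2)$ and $(0,1,2,\dots,2)$, the value $R(0)$ is $0$ and $\min\{1,M\}$ respectively. Within either input, equal tokens have equal representations at every layer.

We claim that these representations converge as $n\to\infty$, and that the limits for the tokens $0$ and $2$ do not depend on which input is used. This holds at the embedding. It is preserved by skip connections and continuous token-wise maps. It is also preserved by each attention head: the scores and values stay bounded, so the tokens other than $2$ receive total weight $O(1/n)$, and every output of the head tends to the limiting value vector of the token $2$.

Hence $\Gamma_1$ has the same limit on both inputs. That limit is at distance at least $\frac12\min\{1,M\}$ from one of the two targets. ∎
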